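# On the Sharp Boundary Condition for Strong Vector Variational-Like Inequalities with Finitely Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Lin, and Yao studied generalized strong vector variational-like inequalities on unbounded sets, assuming that the boundary values on one sphere lie in $C\setminus\{0\}$, where $C$ is the ordering cone. We determine how far this set can be enlarged when the ordered space is finite dimensional. Let $D+C\subseteq D$, and call a path in $D\setminus\{0\}$ *grazing* if its direction approaches $-C$. First, we treat continuous single-valued data. In finite dimension at least four, boundary values in $D$ fail to guarantee a solution exactly when $D$ contains both $0$ and a grazing path tending to $0$. An example built from the dyadic solenoid shows that four cannot be replaced by three. In infinite-dimensional reflexive spaces, under a weak openness hypothesis, the guarantee fails exactly when $D$ contains any grazing path. Second, we show that the absence of grazing paths gives solvability for continuous, compact-valued, scalarly pseudomonotone multifunctions. For that class it is also necessary if there are two criteria, or if $D$ is a cone or semialgebraic.

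## 1. Introduction and preliminaries

Vector variational inequalities go back to Giannessi [1]. Most existence theorems concern weak solutions, and Chen and Hou [2] asked for results on strong ones. Such results were given by Fang and Huang [3] and, for variational-like inequalities with multifunctions, by Ceng, Lin, and Yao [4]. On unbounded sets, the theorems of [4] rest on a sign condition imposed on a single sphere. We look for the exact extent to which that condition can be weakened.

The following assumptions hold throughout.

- $X$ is a real reflexive Banach space, $B_r$ is its closed ball of radius $r$ about $0$, and $K\subseteq X$ is closed and convex with $0\in K$.
- $Y$ is a **finite-dimensional** Euclidean space, ordered by a closed, convex, pointed cone $C$ with nonempty interior. We write $v\le_C v'$ for $v'-v\in C$. The dual cone is $C^*$, and $C^\#=\operatorname{int}C^*$ is the set of functionals that are positive on $C\setminus\{0\}$.
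- The maps $A:L(X,Y)\to L(X,Y)$, $h:K\to Y$, and $\eta:K\times K\to X$ are norm continuous. Moreover, $h$ is convex with respect to $\le_C$, $\eta$ is affine in its first variable, and $\eta(x,x)=0$.

Put
$$f(x,s,y)=\langle As,\eta(y,x)\rangle+h(y)-h(x).\tag{1.1}$$
Then $f$ is continuous, convex in $y$, and zero for $y=x$.

*Definition 1.1* [4]. Given $T:K\to2^{L(X,Y)}$ with nonempty values, the generalized strong vector variational-like inequality (*GSVVLI*) asks for $x^*\in K$ and $s^*\in Tx^*$ with
$$f(x^*,s^*,y)\notin -C\setminus\{0\},\qquad\forall y\in K.\tag{1.2}$$
When $T$ is single valued, $A=I$, $h=0$, and $\eta(y,x)=y-x$, this is the strong vector variational inequality (*SVVI*).

*Definition 1.2.* The multifunction $T$ is *scalarly pseudomonotone* if, for all $\lambda\in C^\#$, $x,y\in K$, $s\in Tx$, and $s'\in Ty$,
$$\lambda f(x,s,y)\ge0\ \Longrightarrow\ \lambda f(y,s',x)\le0.\tag{1.3}$$

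Conditions of this kind are standard; compare [5]. For the *SVVI*, (1.3) holds if $T$ is *monotone*, that is, $\langle Tx-Ty,x-y\rangle\in C$ for all $x,y$. It is preserved when $T$ is multiplied by a positive function. It also follows from the pseudomonotonicity required in the next theorem, which is stated in [4] for any ordered Banach space $Y$ with such a cone.

**Theorem 1.3** [4, Theorem 3.4]. *Let $\eta(x,z)=\eta(x,y)+\eta(y,z)$ on $K$, and let $h$ and $\eta(\cdot,y)$ be weak-to-norm continuous. Let $T$ be compact valued and uniformly continuous in the Hausdorff metric. Suppose that, for $s\in Tx$ and $s'\in Ty$, the relation $f(x,s,y)\notin-C\setminus\{0\}$ implies $f(y,s',x)\in-C$. If, for some $r>0$,*
$$-f(y,s,0)\in C\setminus\{0\},\qquad\forall y\in K\text{ with }\|y\|=r,\ \forall s\in Ty,\tag{1.4}$$
*then the GSVVLI is solvable.*

Condition (1.4) also appears in [4, Theorem 2.3], where weak openness replaces pseudomonotonicity. For the *SVVI*, the vector in (1.4) is $\langle Ty,y\rangle$.

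The coercivity condition of [3], based at $0$, places this vector in a half-space $\{\lambda\ge0\}$, $\lambda\in C^\#$, for large $\|y\|$. Scalarization by one such functional is the usual route to strong solutions; see also [6]. Enlarging $C$ to a dilating cone, in the manner of Henig [7], likewise requires the directions of the boundary values to stay away from $-C$. We consider every condition that is preserved when the boundary values increase.

*Definition 1.4.* A set $D\subseteq Y$ is an *upper set* if $D+C\subseteq D$. Its *boundary condition* at radius $r>0$ is
$$-f(y,s,0)\in D,\qquad\forall y\in K\text{ with }\|y\|=r,\ \forall s\in Ty.\tag{1.5}$$

*Definition 1.5.* A *grazing path* in $D$ is a continuous map $\gamma:(0,1]\to D\setminus\{0\}$ such that
$$\operatorname{dist}(\gamma(t),-C)=o(\|\gamma(t)\|)\qquad\text{as }t\to0.\tag{1.6}$$
It *lands* if $\gamma(t)\to0$ and $0\in D$. It is *straight* if $\gamma(t)/\|\gamma(t)\|$ converges.

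Section 2 treats continuous single-valued $T$. For $4\le\dim X<\infty$, condition (1.5) guarantees a solution if and only if no grazing path in $D$ lands. For $\dim X=\infty$, under a weak openness hypothesis, it does so if and only if $D$ has no grazing path (Theorem 2.9). There is a boundary condition that works in all dimensions up to three and fails in dimension four (Theorem 2.11).

Section 3 extends Theorem 1.3, for finite-dimensional $Y$, to scalarly pseudomonotone multifunctions and to every upper set without grazing paths. Some of these sets have directions accumulating at $-C$, so no half-space or dilating cone accounts for them (Corollary 3.4). Every straight grazing path gives a pseudomonotone counterexample.

Three classical ideas enter the proofs. The weight is chosen by a maximizing player, as prices are in [8]. Browder's continuation theorem supplies connected sets of solutions of truncated problems, as in [9]. The zero of a vector field is pushed out along a ray, as in the usual construction of nonvanishing fields on open manifolds.

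## 2. The boundary condition without monotonicity

We first prove the existence theorem and then construct matching counterexamples. The existence proof uses the following result.

**Lemma 2.1** (Browder's theorem [10]). *Let $E$ be a nonempty compact convex subset of a finite-dimensional space, and let $\Phi:[1,n]\times E\to E$ be continuous. Then $\{(\theta,z):\Phi(\theta,z)=z\}$ contains a connected set meeting both $\{1\}\times E$ and $\{n\}\times E$.*

Fix $e\in\operatorname{int}C$ and $\delta>0$ such that the open ball of radius $\delta$ about $e$ lies in $C$. Fix $\lambda_0\in C^\#$ with $\lambda_0(e)=1$. For $\theta\ge1$, set
$$\begin{gathered}\Lambda=\{\lambda\in C^*:\lambda(e)=1\},\qquad \Lambda_\theta=\theta^{-1}\lambda_0+(1-\theta^{-1})\Lambda,\\ N_\theta=\{v\in Y:\mu(v)<0\ \ \forall\mu\in\Lambda_\theta\}.\end{gathered}\tag{2.1}$$
The sets $\Lambda_\theta\subseteq C^\#$ are compact, convex, and increasing. The sets $N_\theta$ are open, convex, and decreasing, and they omit $0$. Since $\Lambda_\theta\to\Lambda$,
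$$v_k\in N_{\theta_k},\ \theta_k\to\infty\quad\Longrightarrow\quad\operatorname{dist}(v_k,-C)=o(\|v_k\|).\tag{2.2}$$

**Lemma 2.2.** *Let $g:K\times K\to Y$ be continuous, convex in its second variable, and zero on the diagonal. Let $R>0$, and let $P_1\subseteq P_2\subseteq\cdots$ be finite-dimensional compact convex subsets of $K$ containing $0$. Suppose that*
$$\forall j,\ \forall\lambda\in\Lambda_{j+1},\ \forall x\in K\cap B_R\quad\exists y\in P_j:\quad\lambda g(x,y)<0.\tag{2.3}$$
*Put $b(x)=-2g(x,x/2)$ and $P_{j+t}=(1-t)P_j+tP_{j+1}$ for $0\le t\le1$. Let $W$ consist of the triples $(\theta,x,\lambda)$ with $\theta\ge1$, $x\in P_\theta\cap B_R$, $\lambda\in\Lambda_\theta$, and*
$$\lambda g(x,y)\ge0\quad\forall y\in P_\theta\cap B_R,\qquad\lambda b(x)=\max_{\mu\in\Lambda_\theta}\mu b(x).\tag{2.4}$$
*Then:*

(i) *$\|x\|=R$ and $b(x)\in N_\theta$ for every $(\theta,x,\lambda)\in W$;*

(ii) *there are closed connected sets $W\supseteq Q_1\supseteq Q_2\supseteq\cdots$ such that the range of $\theta$ on $Q_j$ is $[j,\infty)$.*

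*Proof.* (i) The convex function $\lambda g(x,\cdot)$ is nonnegative on $P_\theta\cap B_R$. By (2.3), it is negative at some $y\in P_\theta$. It is therefore positive at each point of $P_\theta$ of norm less than $R$, since otherwise a small step toward $y$ would give a negative value inside $B_R$. It vanishes at $x$, so $\|x\|=R$. It is positive at $x/2$, so $\lambda b(x)<0$. Now (2.4) gives $b(x)\in N_\theta$.

(ii) The set $P_\theta\cap B_R$ is the image of $P_\theta$ under the radial retraction onto $B_R$, so it depends continuously on $\theta$. Fix $n\ge2$ and a Euclidean norm $|\cdot|$ on the span of $P_n$. For $\theta\in[1,n]$ and $(x,\lambda)\in(P_n\cap B_R)\times\Lambda$, define
$$\Phi(\theta,x,\lambda)=\Big(\operatorname*{argmin}_{y\in P_\theta\cap B_R}\big[\lambda g(x,y)+|y-x|^2\big],\ \operatorname*{argmin}_{\mu\in\Lambda_\theta}\big[\|\mu-\lambda\|^2-\mu b(x)\big]\Big).$$
Both minimizers are unique, so $\Phi$ is continuous by the maximum theorem. By convexity, its fixed points form exactly the set $W\cap\{\theta\le n\}$. This set is therefore compact, and $W$ is locally compact.

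Call a closed set $Q\subseteq W\cap\{\theta\ge j\}$ *$j$-long* if no compact, relatively open subset of $Q$ contains $Q\cap\{\theta=j\}$. Lemma 2.1, applied for every $n$, shows that $W$ is $1$-long.

In a locally compact Hausdorff space, each compact component lies in a compact open set. Since $Q\cap\{\theta=j\}$ is compact, a $j$-long set $Q$ must have a noncompact component $Q_j$ meeting $\{\theta=j\}$. The range of $\theta$ on $Q_j$ is then $[j,\infty)$.

The set $Q_j\cap\{\theta\ge j+1\}$ is $(j+1)$-long. Otherwise, it would have a compact open subset $V$ containing its level $j+1$. Then $V\cup(Q_j\cap\{\theta\le j+1\})$ would be a nonempty compact open subset of the connected noncompact set $Q_j$, which is impossible. Induction proves (ii). □

**Lemma 2.3.** *Let $D$ be an upper set. The components of $D\cap N_j$ are relatively open and path connected. If there are components $U_j$ of $D\cap N_j$ with $U_1\supseteq U_2\supseteq\cdots$, then $D$ contains a grazing path.*

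*Proof.* Given $v\in D\cap N_j$, choose $\varepsilon>0$ with $v+\varepsilon e\in N_j$. Every $v'\in D\cap N_j$ close to $v$ satisfies $v'\le_Cv+\varepsilon e$, so the segment $[v',v+\varepsilon e]$ lies in $D\cap N_j$. Hence the path components are open and coincide with the components.

Choose $v_j\in U_j$, and join $v_j$ to $v_{j+1}$ within $U_j$. By (2.2), the concatenation of these paths is grazing. □

For the rest of this section, $T$ is single valued and norm continuous, and $f(x,y)$ means $f(x,Tx,y)$.

*Definition 2.4.* The data have *property (W)* at radius $r$ if the following holds. For each $\lambda\in C^\#$ and each $x\in K\cap B_r$ that is not a solution, there is $y\in K$ such that $\mu f(x',y)<0$ for all $\mu$ near $\lambda$ and all $x'\in K\cap B_r$ weakly near $x$.

An upper set $D$ is *sufficient in $X$* if every such problem in $X$ that satisfies (W) and (1.5) at a common radius has a solution.

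Property (W) is automatic when $\dim X<\infty$. It also holds when all the sets $\{x:f(x,y)\in-C\setminus\{0\}\}$ are weakly open, as assumed in [4, Theorem 2.2]. It is a scalarized form of transfer openness [11].

**Theorem 2.5.** *An upper set $D$ without grazing paths is sufficient in every reflexive space. If no grazing path in $D$ lands, then $D$ is sufficient in every finite-dimensional space.*

*Proof.* Suppose that (W) and (1.5) hold and that there is no solution. Give $K\cap B_r$ the weak topology. Then $\Lambda_{j+1}\times(K\cap B_r)$ is compact, so finitely many of the neighborhoods in (W) cover it. Taking successive convex hulls of $0$ and the corresponding points $y$, we obtain (2.3) for $g=f$ and $R=r$.

By convexity, $-f(x,0)\le_Cb(x)$. Thus $E=\{b(x):x\in K,\ \|x\|=r\}$ lies in $D$, and so does the upper set $D'=E+C$. By Lemma 2.2, the images of the sets $Q_j$ under $b$ are nested connected subsets of $D'\cap N_j$. Lemma 2.3 gives a grazing path $\gamma$ in $D'$. This proves the first assertion.

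If $\dim X<\infty$, then $E$ is compact and $D'$ is closed. The path $\gamma$ is bounded, because otherwise its directions would accumulate at a unit vector of $C\cap(-C)$. Its cluster points as $t\to0$ lie in $D'\cap(-C)$. If $0$ is the only one, then $\gamma$ lands. If $-c\ne0$ is one, then $t\mapsto-tc$ is a grazing path in $D$ that lands. □

We turn to the counterexamples. Let $C_0=\{c\in C:\lambda_0(c)=1\}$, a compact convex set.

**Lemma 2.6.** *If an upper set $D$ contains a grazing path $\gamma$, then there are continuous maps $\tau:(0,1]\to(0,\infty)$ and $u:(0,1]\to C_0$ with*
$$\tau(t)\big(te-u(t)\big)\in D,\qquad0<t\le1.\tag{2.5}$$
*They can be chosen so that $\tau(t)\to0$ if $\gamma(t)\to0$, and so that $u$ is constant if $\gamma$ is straight.*

*Proof.* Let $c(t)$ be the point of $C$ nearest to $-\gamma(t)$. For small $t$ it is nonzero, and we put $\tau=\lambda_0(c)$ and $u=c/\tau$. Then $\tau$ is comparable to $\|\gamma\|$, and $\gamma/\tau+u\to0$. If $\gamma$ is straight, then $u$ converges, and we replace it by its limit.

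Now compose with a continuous change of parameter that tends to $0$ fast enough to make $\|\gamma(t)/\tau(t)+u(t)\|<\delta t$ on $(0,1]$. Then $\gamma(t)\le_C\tau(t)(te-u(t))$. □

The function $u$ may oscillate in a space of high dimension. The following facts allow us to encode it in $\mathbb R^3$.

**Lemma 2.7** (see [12]). *Let $\dim$ denote covering dimension.*

(i) *The Stone–Čech compactification of a normal space $H$ has dimension $\dim H$.*

(ii) (Mardešić) *A continuous map from a compact Hausdorff space of dimension at most one to a compact metrizable space factors continuously through a compact metrizable space of dimension at most one.*

(iii) (Menger–Nöbeling) *A compact metrizable space of dimension at most one embeds in $\mathbb R^3$.*

Let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^3$.

**Lemma 2.8.** *For each continuous $u:(0,1]\to C_0$, there are continuous maps $S:\Omega\to L(\mathbb R^3,Y)$ and $\kappa:\Omega\to[0,1]$ such that every $w\in\Omega$ satisfies one of the following:*

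(i) *$\langle Sw,\bar w-w\rangle\in-C\setminus\{0\}$ for some $\bar w\in\Omega$;*

(ii) *$|w|<1$, $\kappa(w)>0$, and $\kappa(w)e-u(\kappa(w))+\langle Sw,d\rangle\in-\operatorname{int}C$ for some $d\in\mathbb R^3$.*

*Proof.* Extend $t\mapsto(t,u(t))$ to the Stone–Čech compactification of $(0,1]$, and apply Lemma 2.7. We obtain a compact set $M\subseteq\mathbb R^3$ and continuous maps $\rho:(0,1]\to M$, $\kappa:M\to[0,1]$, and $U:M\to C_0$ with
$$\kappa(\rho(t))=t,\qquad U(\rho(t))=u(t).$$
After a translation and a dilation, $\rho(1)=0$ and $M\subseteq\operatorname{int}\Omega$. Put $Z=\{w\in M:\kappa(w)=0\}$. By compactness, $\operatorname{dist}(\rho(t),Z)\to0$ as $t\to0$.

Extend $U$ and $\kappa$ continuously to $\Omega$, with values in $C_0$ and $[0,1]$. Replacing $\kappa$ by $\min\{1,\kappa+\operatorname{dist}(\cdot,M)\}$, we may assume that its zero set is $Z$. The open set
$$V=\{w:|w|<1,\ \kappa(w)>0,\ \|U(w)-u(\kappa(w))\|<\delta\kappa(w)\}$$
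contains the path $\rho$.

Choose $1=t_0>t_1>\cdots\to0$ and closed balls $\Delta_j\subseteq V$, with radii tending to $0$, such that $\rho(t_{j-1})$ and $\rho(t_j)$ are interior to $\Delta_j$. This is done by subdividing each interval $[1/(k+1),1/k]$ finely enough. Let $\phi_j$ be a homeomorphism of $\Omega$ that is the identity outside $\Delta_j$ and sends $\rho(t_j)$ to $\rho(t_{j-1})$.

The map $\phi_1\circ\cdots\circ\phi_j$ vanishes only at $\rho(t_j)\in\Delta_j$. Each point outside $Z$ has a neighborhood meeting only finitely many of the balls, and on that neighborhood these compositions eventually coincide. Their limit is therefore continuous and nowhere zero on $\Omega\setminus Z$. Normalizing it gives a unit vector field $\nu$ on $\Omega\setminus Z$ with $\nu(w)=w/|w|$ outside $V$.

Define
$$\langle Sw,d\rangle=2\kappa(w)\,(\nu(w)\cdot d)\,e+(w\cdot d)\,U(w),\tag{2.6}$$
where the first term is zero on $Z$. This map is continuous. We check the alternative in three cases.

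If $w\notin V$, then $w\ne0$, and (i) holds with $\bar w=0$.

Suppose that $w\in V$ and that either $w=0$ or $\nu(w)\ne-w/|w|$. A small step in the direction $-\nu(w)$ or $-\nu(w)-w/|w|$, respectively, gives (i).

Finally, suppose that $w\in V\setminus\{0\}$ and $\nu(w)=-w/|w|$. Write $t=\kappa(w)$ and take $d=w/|w|^2$. Then
$$te-u(t)+\langle Sw,d\rangle=-\big[te-(U(w)-u(t))\big]-2t\big(|w|^{-1}-1\big)e.$$
The bracket lies in $\operatorname{int}C$ by the definition of $V$, so (ii) holds. □

**Theorem 2.9.** *Let $D\subseteq Y$ be an upper set.*

(i) *If $4\le\dim X<\infty$, then $D$ is sufficient in $X$ if and only if no grazing path in $D$ lands.*

(ii) *If $X$ is reflexive and infinite dimensional, then $D$ is sufficient in $X$ if and only if $D$ contains no grazing path.*

*In both cases, an insufficient set already fails for an SVVI.*

*Proof.* By Theorem 2.5, only the counterexamples remain. Take $\tau,u$ from Lemma 2.6 and $S,\kappa$ from Lemma 2.8.

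(i) Suppose that the path lands. Using a linear projection onto a four-dimensional subspace, we may assume that $X=\mathbb R\times\mathbb R^3$ with some norm. Put
$$G(w)=\tau(\kappa(w))\big(\kappa(w)e-u(\kappa(w))\big),$$
with $G(w)=0$ when $\kappa(w)=0$. Since $\tau(t)\to0$ and $0\in D$, this is a continuous map from $\Omega$ into $D$. On $K=[0,\infty)\times\Omega$, define
$$\langle T(a,w),(a',w')\rangle=\frac{a'}{\max\{a,1\}}\big(G(w)-\langle Sw,w\rangle\big)+\langle Sw,w'\rangle.\tag{2.7}$$
For large $r$, every $x=(a,w)\in K$ of norm $r$ has $a\ge1$. Hence $\langle Tx,x\rangle=G(w)\in D$.

No point $(a,w)$ is a solution. In case (i) of Lemma 2.8, the test point $(a,\bar w)$ violates (1.2). In case (ii), the direction
$$\big(\max\{a,1\},\ w+\tau(\kappa(w))d\big)$$
is feasible because $|w|<1$. Its image under $T(a,w)$ is $G(w)+\tau(\kappa(w))\langle Sw,d\rangle\in-\operatorname{int}C$.

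(ii) Write $X=\mathbb R\times\mathbb R^3\times X'$. By the Troyanski–Asplund renorming theorem (see [13]), $X'$ has an equivalent norm $\|\cdot\|_1$ that is locally uniformly convex together with its dual. The duality map $J$ is then single valued and continuous, and $\langle Jz,z\rangle=\|z\|_1^2=\|Jz\|_1^2$. On the unit ball $B'$ of this norm, the weak and norm topologies agree at each unit vector.

Choose a continuous path $\zeta:(0,1]\to X'$ with $\|\zeta(t)\|_1=1$ that tends weakly to $0$ as $t\to0$. For example, join consecutive terms of a normalized weakly null basic sequence and normalize. Since $\zeta$ has no norm cluster point as $t\to0$, the set
$$\Pi=\{(w,\zeta(\kappa(w))):\kappa(w)>0\}$$
is norm closed. Therefore
$$\tilde\kappa(w,z)=\min\{1,\ \kappa(w)+\operatorname{dist}((w,z),\Pi)\}$$
is continuous and strictly positive on $\Omega\times B'$, and it equals $\kappa(w)$ on $\Pi$. Put $\tilde G=\tilde\kappa e-u(\tilde\kappa)$ and
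$$\langle\tilde S(w,z),(w',z')\rangle=\langle Sw,w'\rangle+\kappa(w)\big\langle J\big(z-\zeta(\kappa(w))\big),z'\big\rangle e,$$
where the last term is zero if $\kappa(w)=0$. Both maps are bounded and continuous.

On $K=[0,\infty)\times\Omega\times B'$, define $T_0$ by (2.7), with $(w,z)$, $\tilde S$, $\tilde G$ in place of $w$, $S$, $G$. Let $T=\tau(\tilde\kappa)T_0$. On large spheres, $\langle Tx,x\rangle=\tau(\tilde\kappa)\tilde G\in D$.

A positive factor affects neither the solutions nor property (W), so we may work with $T_0$. For each $x=(a,w,z)\in K$, we give a point $y$ that violates (1.2) and also serves in (W). Let $x'=(a',w',z')\in K$ tend weakly to $x$.

*Case 1: $\kappa(w)=0$.* Take $y=(a,\bar w,z)$, with $\bar w$ from Lemma 2.8(i). Then
$$\langle T_0x',y-x'\rangle\to\langle T_0x,y-x\rangle=\langle Sw,\bar w-w\rangle\in-C\setminus\{0\}.$$

*Case 2: $\kappa(w)>0$ and $z\ne\bar z:=\zeta(\kappa(w))$.* Take $y=(a,w,\bar z)$. Then
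$$\langle T_0x',y-x'\rangle=-\kappa(w)\|z'-\bar z\|_1^2\,e+o(1),$$
with no error term at $x'=x$. Moreover, $\liminf\|z'-\bar z\|_1\ge\|z-\bar z\|_1>0$.

*Case 3: $(w,z)\in\Pi$.* The term containing $J$ vanishes at $x$. The argument of part (i), with $\tau=1$ and $z$ fixed, gives $y$ with $\langle T_0x,y-x\rangle\in-C\setminus\{0\}$. Since $\|z\|_1=1$, we have $x'\to x$ in norm, and continuity gives (W).

Thus (W) and (1.5) hold, but there is no solution. □

The bound four in Theorem 2.9 is optimal, because of the following fact.

**Lemma 2.10** (Fort's theorem [14]). *The dyadic solenoid is not a continuous image of any compact connected subset of the plane.*

**Theorem 2.11.** *Let $Y=\mathbb R\times\mathbb R^4$ and $C=\{(v_0,v'):v_0\ge|v'|\}$. There is an upper set $D\subseteq Y$ that is sufficient in $X$ if and only if $\dim X\le3$.*

*Proof.* Embed the dyadic solenoid as a subset $\Sigma$ of the unit sphere of $\mathbb R^4$. Its dense one-parameter subgroup gives a uniformly continuous path $\xi:[1,\infty)\to\Sigma$ all of whose tails are dense. Take $e=(1,0)$, and put
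$$\gamma(\sigma)=\exp(-\sigma^2)\big(\sigma^{-1}e-(1,\xi(\sigma))\big),\qquad D=C\cup\bigcup_{\sigma\ge1}(\gamma(\sigma)+C).$$
The path $t\mapsto\gamma(1/t)$ is grazing and lands. By Theorem 2.9, $D$ is insufficient when $\dim X\ge4$.

*Step 1: the shape of $D$ near $-C$.* Write $\lambda_p(v)=v_0-p\cdot v'$, so that $\Lambda_\theta=\{\lambda_p:|p|\le1-1/\theta\}$. The equality case of the Cauchy–Schwarz inequality gives
$$c\in C\setminus\{0\},\ |p|\le1,\ \lambda_p(c)\le0\quad\Longrightarrow\quad p=c'/c_0.\tag{2.8}$$
For $v\in\gamma(\sigma)+C$, we have
$$\lambda_{\xi(\sigma)}(v)\ge\sigma^{-1}\exp(-\sigma^2),\qquad -v_0\le\exp(-\sigma^2).\tag{2.9}$$
In particular, $D\cap(-C)=\{0\}$.

Let $v\to0$ along a sequence in $D\setminus\{0\}$ with $\operatorname{dist}(v,-C)=o(\|v\|)$. We claim that eventually $v'\ne0$, and that
$$\frac{v'}{|v'|}+\xi\Big(\sqrt{\log(1/\|v\|)}\Big)\longrightarrow0.\tag{2.10}$$
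Eventually $-v_0\ge\|v\|/2$, and hence $v\in\gamma(\sigma)+C$ for some $\sigma$ depending on $v$. By (2.9),
$$(\sqrt2\,\sigma)^{-1}\exp(-\sigma^2)\le\|v\|\le2\exp(-\sigma^2).$$
Thus $\sigma\to\infty$ and $\sqrt{\log(1/\|v\|)}-\sigma\to0$. Along any subsequence with $v/\|v\|\to-c$ and $\xi(\sigma)\to p$, we have $c\in C\setminus\{0\}$ and, by (2.9), $\lambda_p(c)\le0$. So (2.8) gives $v'/|v'|\to-p$. Uniform continuity of $\xi$ now yields (2.10).

*Step 2: an unsolvable problem produces a continuum mapping onto $\Sigma$.* Let $\dim X\le3$, and suppose that (1.5) holds but there is no solution. By convexity, (2.3) holds with $g=f$, $R=r$, and $P_j=K\cap B_{2r}$. Take $W$ and $Q_j$ from Lemma 2.2, and write their points as $(\theta,x,\lambda_p)$.

As in Theorem 2.5, the values $b(x)$ lie in a compact subset of $D$. By (2.2) and $D\cap(-C)=\{0\}$, they tend to $0$ as $\theta\to\infty$ in $W$. When $b(x)'\ne0$, the maximality in (2.4) means that $p=-(1-1/\theta)\,b(x)'/|b(x)'|$. Hence (2.10) gives
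$$p-\xi\Big(\sqrt{\log(1/\|b(x)\|)}\Big)\longrightarrow0\qquad\text{as }\theta\to\infty\text{ in }W.\tag{2.11}$$
Let
$$\Gamma=\bigcap_j\overline{\{(x,p):(\theta,x,\lambda_p)\in Q_j\text{ for some }\theta\}}.$$
This is a decreasing intersection of compact connected sets, so it is compact and connected. By (2.11), its second projection lies in $\Sigma$.

That projection is all of $\Sigma$. Indeed, $\|b(x)\|$ is continuous and positive on the connected set $Q_j$ and has infimum $0$, so it takes every sufficiently small positive value. Given $\bar p\in\Sigma$, we can therefore choose a point of $Q_j$ at which the value of $\xi$ in (2.11) is within $1/j$ of $\bar p$. The corresponding pairs $(x,p)$ have a cluster point in $\Gamma$ with second coordinate $\bar p$.

*Step 3: $\Gamma$ embeds in the sphere of $X$.* Let $(x,p)\in\Gamma$. Passing to the limit gives $\lambda_pf(x,\cdot)\ge0$ on $K\cap B_r$ and $f(x,x/2)=0$. Thus $x/2$ is a local, and hence global, minimizer of this convex function on $K$. So $\lambda_pf(x,\cdot)\ge0$ on $K$.

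Since $x$ is not a solution, $f(x,y)=-c$ for some $y\in K$ and $c\in C\setminus\{0\}$, chosen independently of $p$. By (2.8), $p=c'/c_0$. Hence $x$ determines $p$, and the first projection embeds $\Gamma$ in a sphere of dimension at most two.

If the image is a whole two-sphere, then $\Sigma$ is path connected, which is false. Otherwise $\Gamma$ embeds in the plane, contrary to Lemma 2.10. □

## 3. The boundary condition with pseudomonotonicity

We now allow multifunctions and replace property (W) by scalar pseudomonotonicity. We use Michael's selection theorem [15]: a lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.

**Theorem 3.1.** *Let $T$ have nonempty compact values, be continuous in the Hausdorff metric, and be scalarly pseudomonotone. Suppose that (1.5) holds for some $r>0$ and some upper set $D$ without grazing paths. Then there are $x^*\in K$ and $\lambda\in C^\#$ such that*
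$$\lambda f(x^*,s,y)\ge0,\qquad\forall s\in Tx^*,\ \forall y\in K.\tag{3.1}$$
*In particular, the GSVVLI is solvable.*

*Proof.* Suppose that no such pair exists. We first show that
$$\forall\lambda\in C^\#,\ \forall x\in K\quad\exists y\in K,\ s'\in Ty:\quad\lambda f(y,s',x)>0.\tag{3.2}$$
Assume that this fails for $(\lambda,x)$, and fix $y\in K$ and $s\in Tx$. Put $y_t=x+t(y-x)$, and choose $s_t\in Ty_t$ with $s_t\to s$ as $t\to0$. By convexity,
$$0\le(1-t)\lambda f(y_t,s_t,x)+t\lambda f(y_t,s_t,y)\le t\lambda f(y_t,s_t,y).$$
Dividing by $t$ and letting $t\to0$ gives (3.1), a contradiction.

For fixed $y$ and $s'$, the function $(\lambda,x)\mapsto\lambda f(y,s',x)$ is lower semicontinuous on $C^\#\times K$ when $K$ has the weak topology. To see this, write $\lambda$ locally as a combination, with positive continuous coefficients, of a basis $\mu_1,\dots,\mu_m\in C^\#$. Each $\mu_if(y,s',\cdot)$ is continuous and convex, and hence weakly lower semicontinuous.

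It follows that finitely many pairs $(y,s')$ suffice in (3.2) for all $(\lambda,x)$ in the compact set $\Lambda_{j+1}\times(K\cap B_{2r})$. By (1.3), the inequality in (3.2) implies that $\lambda f(x,s,y)<0$ for every $s\in Tx$.

Let $\sigma$ be a continuous selection of $x\mapsto\overline{\operatorname{co}}\,A(Tx)$, and put
$$g(x,y)=\langle\sigma(x),\eta(y,x)\rangle+h(y)-h(x).$$
For each $\lambda$,
$$\min_{s\in Tx}\lambda f(x,s,y)\le\lambda g(x,y)\le\max_{s\in Tx}\lambda f(x,s,y).\tag{3.3}$$
Thus (2.3) holds with $R=2r$ and suitable polytopes $P_j$, and Lemma 2.2 applies.

Let $(\theta,x,\lambda)\in W$ and $\mu\in\Lambda_\theta$. Then $\mu g(x,x/2)>0$, so $\mu f(x,s,x/2)>0$ for some $s\in Tx$. By (1.3), $\mu f(x/2,s',x)<0$ for every $s'\in T(x/2)$. Convexity on $[0,x]$ then gives $\mu f(x/2,s',0)>0$. Since $\|x/2\|=r$,
$$\alpha(x):=\{-f(x/2,s',0):s'\in T(x/2)\}\subseteq D\cap N_\theta.$$

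The multifunction $\alpha$ is upper and lower semicontinuous. By Lemma 2.3, each component $U$ of $D\cap N_j$ is relatively open and closed. Since $Q_j$ is connected, $\alpha$ meets $U$ either at every point of $Q_j$ or at none.

Choose a component $U_1$ of $D\cap N_1$ that $\alpha$ meets on $Q_1$. Given $U_j$, take a point of $Q_{j+1}$ and a vector $v\in\alpha(x)\cap U_j$ at that point. Let $U_{j+1}$ be the component of $v$ in $D\cap N_{j+1}$. Then $U_{j+1}\subseteq U_j$, and $\alpha$ meets $U_{j+1}$ throughout $Q_{j+1}$. Lemma 2.3 produces a grazing path in $D$, a contradiction. □

**Theorem 3.2.** *Let an upper set $D$ contain a straight grazing path $\gamma$.*

(i) *There is an unsolvable SVVI on the positive cone of $\ell^2$ that satisfies (1.5), with $T$ continuous and scalarly pseudomonotone.*

(ii) *If $\gamma(t)\to0$, then $T$ can be taken uniformly continuous and equal to the derivative of a convex map, hence monotone.*

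(iii) *If $\gamma$ lands, there is also an unsolvable SVVI on $\mathbb R^2_+$ that satisfies (1.5) for all small $r$, with $T$ the continuous derivative of a convex map.*

*Proof.* By Lemma 2.6, $\tau(t)(te-c)\in D$ for a fixed $c\in C_0$. On $\ell^2$, put
$$l(x)=\sum_{k\ge1}2^{-k}x_k,\qquad q(x,v)=\sum_{k\ge1}2^{-k}x_kv_k.$$
Let $K$ be the positive cone. For a continuous nondecreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$, define
$$\langle T_\psi x,v\rangle=l(v)\big(\psi(l(x))e-c\big)+q(x,v)e.\tag{3.4}$$
This is uniformly continuous. It is the derivative of the convex map $\big(\Psi(l(x))+\tfrac12q(x,x)\big)e-l(x)c$, where $\Psi'=\psi$.

The *SVVI* for $T_\psi$ has no solution. At $x=0$, the first coordinate vector is mapped to $-c/2$. At $x\ne0$, choose indices with $x_i>x_k$. Let $v$ have entries $v_i=-2^i$ and $v_k=2^k$, and zeros elsewhere. This direction is feasible, and it is mapped to $(x_k-x_i)e$.

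(i) Take $\psi=0$. For $x\in K$ of norm one, we have $0<q(x,x)\le1$ and $q(x,x)e-c\le_C\langle T_0x,x\rangle$. Therefore
$$Tx=\tau\big(\min\{1,\ q(x,x)+|1-\|x\||\}\big)\,T_0x$$
satisfies (1.5) with $r=1$. It is a positive continuous multiple of $T_0$, so it has the other required properties.

(ii) Here $\tau(t)\to0$. For $0<\beta\le\tau(1)$, let $t_\beta$ be the least $t$ with $\tau(t)=\beta$. Then $t_\beta$ is nondecreasing in $\beta$ and tends to $0$ with $\beta$. Choose $\psi$ as above with $\psi(\beta)\ge t_\beta$. This gives
$$\beta\big(\psi(\beta)e-c\big)\in D,\qquad0<\beta\le\tau(1).\tag{3.5}$$
Since $0<l(x)\le\|x\|$ on $K\setminus\{0\}$, the map $T_\psi$ satisfies (1.5) with $r=\tau(1)$.

(iii) With the same $\psi$, let $T$ be the derivative of the convex map
$$F(x_1,x_2)=\Big(\Psi(x_1)+\frac{x_1^2}{1+x_2}\Big)e-x_1c$$
on $\mathbb R^2_+$. Then
$$\langle Tx,x\rangle=x_1\big(\psi(x_1)e-c\big)+\frac{x_1^2(2+x_2)}{(1+x_2)^2}\,e.$$
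By (3.5) and $0\in D$, this lies in $D$ whenever $x_1\le\tau(1)$. If $x_1=0$, the direction $(1,0)$ is mapped to $-c$. If $x_1>0$, the direction $(0,1)$ is mapped to a negative multiple of $e$. So there is no solution. □

**Corollary 3.3.** *Let $D$ be an upper set. Suppose that $\dim Y=2$, or that $D$ is a cone (possibly omitting $0$), or that $D$ is semialgebraic. Then (1.5) guarantees solvability for all the multifunctions of Theorem 3.1, in all reflexive spaces, if and only if $D$ contains no grazing path.*

*Proof.* By Theorems 3.1 and 3.2, it suffices to replace a grazing path $\gamma$ by a straight one. If $D$ meets $-C\setminus\{0\}$, a constant path will do. Otherwise, the cluster points of $\gamma/\|\gamma\|$ form a connected set of unit vectors in $-\partial C$. Let $-c$ be one of them.

If $\dim Y=2$, this set is a single point, so $\gamma$ is straight. If $D$ is a cone, then $t\mapsto t(te-c)$ is a straight grazing path in $D$. If $D$ is semialgebraic, consider the bounded semialgebraic set
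$$\Big\{\Big(\frac v{\|v\|},\frac{\|v\|}{1+\|v\|}\Big):v\in D\setminus\{0\}\Big\}.$$
Its closure contains a point with first coordinate $-c$. By the curve selection lemma [16], that point is the limit of a continuous path in the set. The corresponding path in $D$ is straight and grazing. □

We end with some concrete conditions. Part (ii) compares the distances of a boundary value from $-C$ and from $C$, and shows that a linear bound is needed only along a sequence of scales.

**Corollary 3.4.** *Let $\dim Y\ge2$.*

(i) *The set $Y\setminus(-C)$ is sufficient in every finite-dimensional space, but it fails for a monotone SVVI in $\ell^2$. After the single point $0$ is added, it fails for a monotone SVVI in $\mathbb R^2$.*

(ii) *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish exactly at $0$, and put*
$$D_\omega=\{v\in Y:\operatorname{dist}(v,-C)\ge\omega(\operatorname{dist}(v,C))\}.$$
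*For $2\le\dim X<\infty$, this upper set is sufficient in $X$ if and only if*
$$\limsup_{t\to0}\omega(t)/t>0.\tag{3.6}$$
*It guarantees solvability for all the multifunctions of Theorem 3.1, in all reflexive spaces, if and only if (3.6) holds and $\limsup_{t\to\infty}\omega(t)/t>0$.*

*Proof.* Choose unit vectors $c\in\partial C$ and $\lambda\in C^*$ with $\lambda(c)=0$.

(i) No path lands in $Y\setminus(-C)$, since this set omits $0$. However, it contains the straight grazing path $t(te-c)$. Apply Theorems 2.5 and 3.2.

(ii) Let $\gamma$ be a grazing path in $D_\omega$, and put $\beta(t)=\operatorname{dist}(\gamma(t),C)$. Since $C$ is pointed, $\beta(t)$ is comparable to $\|\gamma(t)\|$ for small $t$. Hence $\omega(\beta(t))/\beta(t)\to0$.

The ratio $\omega(\beta)/\beta$ is bounded away from zero on compact subsets of $(0,\infty)$. So the continuous function $\beta(t)$ tends to $0$ or to $\infty$, and it takes every value near that limit. Thus $\omega(\beta)/\beta\to0$ at $0$ or at $\infty$. If $\gamma$ lands, the limit is at $0$.

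Conversely, suppose that $\omega(\beta)/\beta\to0$ at one of these ends. Near that end, choose a continuous function $\varepsilon(\beta)\to0$ with $\beta\varepsilon(\beta)\lambda(e)\ge\omega(\beta)$. The vector $v=\beta(\varepsilon(\beta)e-c)$ satisfies
$$\operatorname{dist}(v,C)\le\beta,\qquad\operatorname{dist}(v,-C)\ge\lambda(v)\ge\omega(\beta).$$
These vectors form a straight grazing path in $D_\omega$, which lands if the end is $0$. Theorems 2.5, 3.1, and 3.2 finish the proof. □

*Remark 3.5.* The sharpness statements concern the operator classes defined here. The counterexamples are not claimed to satisfy the more restrictive openness and pseudomonotonicity hypotheses of [4]. We have not treated infinite-dimensional $Y$. Nor have we decided whether every grazing path, straight or not, gives a pseudomonotone counterexample.
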